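\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PSD}{\mathrm{PSD}}
\newcommand{\KSD}{\mathrm{KSD}}

\title{The Critical Dimension of the Polynomial Stein Discrepancy\\ for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian target, the polynomial Stein discrepancy (PSD) of order $r$ vanishes exactly when the first $r$ moments are correct. Its use for posteriors rests on asymptotic normality. We determine how far moment control extends for logistic regression with $N$ observations, $d$ covariates and a flat prior. We take the worst case over well-conditioned designs with bounded rows, and over the distribution being assessed. The critical dimension is $N^{1/2}$. If $d\le N^{1/2-\delta}$, a small whitened PSD of bounded order controls any fixed number of moments, up to an error $O(d/\sqrt N)$. If $N^{1/2+\delta}\le d\le N^{1-\delta}$ and $N$ is large, there are a data set and a distribution whose PSD is exactly zero at every order up to $N^{c(\delta)}$, although its mean is wrong by $d^{1/2-\delta}$ posterior standard deviations. Its kernel Stein discrepancy with the default inverse multiquadric kernel is at most $\exp(-N^{c(\delta)})$. When $d=o(N^{2/3})$, the posterior in this example is asymptotically normal in total variation.
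\end{abstract}

\section{Introduction}

Approximate samplers are mostly used to estimate posterior means and variances, so a measure of sample quality should be large when these estimates are poor. Stein discrepancies \citep{GM15} are attractive for this purpose because they need only the score of the target $P$ at points drawn from the approximation $Q$. The kernel Stein discrepancy \citep[KSD,][]{CSG,LLJ} controls weak convergence for suitable kernels and targets \citep{GM17}, and modified kernels control moments \citep{Kan}. These convergence theorems concern a fixed target.

\citet{PSD} introduced the polynomial Stein discrepancy (PSD) as a linear-time diagnostic aimed directly at moments. They proved that, for Gaussian $P$, the PSD of order $r$ is zero if and only if $P$ and $Q$ share their first $r$ moments. A related property of Stein variational gradient descent is due to \citet{LW}. For posteriors, \citet{PSD} appeal to the Bernstein--von Mises limit and report good results for logistic regression. Later work studies the choice of order and the signal-to-noise ratio of the statistic \citep{lambda}. This leaves open the question of which posteriors have their moments certified by a small PSD.

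There is reason to hope for a generous answer. With $N$ observations and $d$ parameters, the Laplace approximation generally needs $d^2\ll N$ \citep{Kat}. The PSD, however, uses the exact score. When $d\ll N$, each linear predictor varies by only about $\sqrt{d/N}$ over the posterior. A formal expansion in this quantity suggests that raising $r$ should take the PSD almost up to $d=N$. Polynomials are also known to be effective in high dimensions. They approximate Lipschitz functions at a dimension-free rate under strongly log-concave laws \citep{BK}, and two sufficiently regular laws that share many moments are close in Wasserstein distance \citep{Bal}.

We show that this hope is false. For flat-prior logistic regression with bounded, well-conditioned designs, the worst-case threshold is $d=N^{1/2}$. A polynomial factor below it, a bounded order controls any fixed number of moments. A polynomial factor above it, and up to $d=N^{1-\delta}$, there are data sets for which no order up to a power of $N$ certifies even the mean. The second statement is the main result. It concerns the exact discrepancy of $Q$, so more samples do not help. It covers both Langevin--Stein operators, every affine parameterisation and every weighting of the monomials. It also yields a stretched exponential obstruction for the standard KSDs.

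The proof uses the familiar duality between stationary averages and polynomial auxiliary functions \citep[see][]{Kuntz}. In spirit it is close to the existence of stable systems without a polynomial Lyapunov function \citep{AKP} and to moment matching lower bounds \citep{DKS}. It also uses an incoherent pair of bases, as in \citet{DH}, and Maurey's sampling argument \citep{Pis}. The new ingredient is a feedback loop. Large displacements hide a population of smaller outliers from polynomials, and the score at these outliers sustains the displacements.

Section \ref{sec:background} fixes notation. Section \ref{sec:main} states the results, and Section \ref{sec:construction} describes the data set behind the main theorem. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Stein Discrepancies}

Let $P$ have density proportional to $e^{-V}$ on $\R^d$, and write $|\cdot|$ for the Euclidean norm. The first order Langevin--Stein operator acts on vector fields $g$, and the second order operator acts on functions $\phi$:
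\[
\T g=\nabla\cdot g-\nabla V\cdot g,\qquad \A\phi=\T\nabla\phi .
\]
For $Q$ with finite moments of order $r$, the PSD of order $r$ is
\[
\PSD_r(Q)=\Big(\sum_{1\le|\alpha|\le r}\big(\E_Q[\A x^\alpha]\big)^2\Big)^{1/2},
\]
where $\alpha$ is a multi-index. The targets below have bounded scores, so this is finite. It is nondecreasing in $r$. If $\phi$ has degree at most $r$, then $|\E_Q\A\phi|$ is at most $\PSD_r(Q)$ times the Euclidean norm of the coefficients of $\phi$.

For a kernel $k$, the KSD is given by $\KSD(Q)^2=\E_{Q\otimes Q}[k_0]$, where
\begin{equation}\label{eq:k0}
k_0(x,x')=\T_x\big[\nabla_{x'}k(x,x')-k(x,x')\nabla V(x')\big].
\end{equation}

\subsection{Logistic Regression}

Given covariates $\xi_i\in\R^d$ and labels $Y_i\in\{0,1\}$, the posterior under a flat prior is
\[
P(d\theta)\propto\exp\Big(-\sum_{i=1}^N\big[\log(1+e^{\xi_i\cdot\theta})-Y_i\,\xi_i\cdot\theta\big]\Big)\,d\theta .
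\]
We call the data set \emph{$\kappa$-regular} if the posterior has a mode $\hat\theta$, with observed information $H$, and
\begin{equation}\label{eq:regular}
\max_i|\xi_i|^2\le d,\qquad \sum_{i=1}^N\xi_i\xi_i^\top\preceq NI,\qquad H\succeq\frac N\kappa I .
\end{equation}
Up to constants, these are the usual scalings for standardised covariates. The posterior is then proper and log-concave. The \emph{whitened} parameter is $H^{1/2}(\theta-\hat\theta)$.

\section{The Critical Dimension}\label{sec:main}

\subsection{Convergence of Moments}

Below the threshold, the PSD controls moments with a constant that does not depend on the dimension. The distribution $Q$ may be discrete, for example an empirical measure.

\begin{theorem}\label{thm:below}
Fix $\delta\in(0,1/4)$, $\kappa\ge1$ and an integer $k\ge1$. There are $r$, $C$ and $N_0$, depending only on $\delta,\kappa,k$, with the following property. Consider a $\kappa$-regular data set with $N\ge N_0$ and $d\le N^{1/2-\delta}$, and compute the PSD in the whitened parameter $x$. Every $Q$ with $\PSD_r(Q)\le1$ satisfies
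\[
\max_{j\le k}\ \sup_{|u|=1}\big|\E_Q(u\cdot x)^j-\E_P(u\cdot x)^j\big|\le C\Big(\PSD_r(Q)+\frac d{\sqrt N}\Big).
\]
\end{theorem}

The proof, in Appendix \ref{app:below}, is a perturbation of the Gaussian case.

\subsection{Spurious Solutions}

Above the threshold, the polynomial Stein identities can have exact solutions far from the posterior.

\begin{theorem}\label{thm:above}
For every $\delta\in(0,1/4)$ there are $c,C>0$ and $N_0$ with the following property. Whenever $N\ge N_0$ and $N^{1/2+\delta}\le d\le N^{1-\delta}$, there are a $16$-regular data set, a distribution $Q$ with all moments finite, and a unit vector $u$ such that:
\begin{enumerate}
\item $\E_Q[\T g]=0$ for every vector field $g$ whose entries are polynomials of degree at most $N^c$. In particular, $\PSD_r(Q)=0$ for all $r\le N^c$.
\item $\E_Q[u\cdot\theta]-\E_P[u\cdot\theta]\ge d^{1/2-\delta}\sqrt{\operatorname{Var}_P(u\cdot\theta)}$.
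\item $P$ is within total variation distance $Cd^{3/2}/N$ of a Gaussian distribution.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:above}. The identities in part 1 are preserved by invertible affine changes of parameter, so centring and whitening have no effect on them. Part 3 shows that, for $d=o(N^{2/3})$, the conclusion of the Bernstein--von Mises theorem holds for this posterior. The Gaussian theorem of \citet{PSD} therefore does not transfer to asymptotically normal posteriors of growing dimension.

\subsection{Goodness-of-Fit Tests and Kernel Discrepancies}

\begin{corollary}
Take $P$ and $Q$ from Theorem \ref{thm:above}, with $N$ and $d$ fixed, and let $1\le r\le N^c$. Apply the asymptotic PSD test of \citet{PSD}, with plug-in covariance, to $n$ independent draws from $Q$. As $n\to\infty$, its rejection probability tends to its nominal level.
\end{corollary}

\begin{proof}
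Under $Q$ the features $\A x^\alpha$ have mean zero and a finite covariance matrix, with eigenvalues $\lambda_i$. This matrix is nonzero because $\E_Q[x\cdot\nabla V]=d$. By the central limit theorem, $n$ times the U-statistic converges in law to $\sum_i\lambda_i(Z_i^2-1)$, with independent standard normal $Z_i$. The reference distribution of the test converges to the same continuous law.
\end{proof}

\begin{corollary}\label{cor:ksd}
The pair in Theorem \ref{thm:above} can be chosen so that $\KSD(Q)\le\exp(-N^c)$ for the inverse multiquadric kernel $(1+|\theta-\theta'|^2)^{-1/2}$, and for every Gaussian kernel $\exp(-|\theta-\theta'|^2/(2h^2))$ with $h\ge\sqrt{d/N}$.
\end{corollary}

The proof is in Appendix \ref{app:ksd}. The scale $\sqrt{d/N}$ is that of the distance between two posterior draws. On this class of posteriors, any bound on the standardised error of the mean by a fixed power of these KSDs needs a constant that is stretched exponential in $N$.

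\section{Construction}\label{sec:construction}

\subsection{The Mechanism}

By duality, we must rule out a polynomial field $g$ for which $\T g$ certifies the mean. We do so by averaging $\T g$ over many test distributions. Each is a displacement of size at most $t$ plus independent, rare spikes of size $\tau\ll t$. Relative to the size of $g$ on the displacements, the spikes affect the average of $g$ almost only through their covariance. The score is nonlinear at scale $\tau$ and is sensitive to their shape.

We use this sensitivity twice. First, three spikes can produce a score in a fourth coordinate. This lets the test distribution concentrate variance on a smaller set of coordinates while keeping the second moment identities in balance. A fixed number of such steps focuses variance on a chosen group of $K$ coordinates. Second, skewed spikes in that group give a mean score in each of $K$ orthogonal directions. These add up to a vector much longer than $t$, whose direction we can choose. This is enough to sustain every displacement that was needed to hide the spikes.

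The bound on the covariates requires $\tau\gtrsim\sqrt{N/d}$ in whitened units. The total variance available is $d$, which is enough for many spikes precisely when $d^2\gg N$.

\subsection{The Data Set}

Fix $\delta$, and let $N$ be large with $N^{1/2+\delta}\le d\le N^{1-\delta}$. Put $b^2=2\lceil N/(4d)\rceil$ and $L=\lceil200/\delta\rceil$. Let $s$ be the largest power of two with $s^L\le b^2$, and set
\begin{gather*}
K=s^{24},\qquad \tau=s^{L/2+1},\qquad t=s^8\tau,\qquad B=s^{1/(5L)},\qquad r=\lfloor\sqrt B\rfloor,\\
m=\Big\lceil\frac{\tau^2}{B^3s}\Big\rceil,\qquad \varepsilon=\frac{mBs}{\tau^2},\qquad b_0=(\log2)\sqrt{2\tau^4K/3},\qquad J=\lfloor ds^{-L-30}\rfloor .
\end{gather*}
Then $N/(2d)\le b^2\le N/d$, $B^{-2}\le\varepsilon\le2B^{-2}$ and $N^{\delta/L}/4\le s\le d^{1/L}$. Hence $r\ge2N^c$ for $c=\delta/(11L^2)$. Also $J\ge1$, because $d/s^L\ge N^{2\delta}\ge s^{30}$.

Divide the $d$ coordinates into $J$ identical \emph{blocks} of size $1+s^LK$ and a remainder. Let $\mathbb G$ and $\mathbb G'$ be elementary abelian $2$-groups of orders $s$ and $K$. Their characters take values $\pm1$. A block has a special coordinate vector $e_0$ and \emph{grid} coordinate vectors $e_{v,k}$, indexed by a \emph{site} $v\in\mathbb G^L$ and a \emph{sheet} $k\in\mathbb G'$. We use two kinds of \emph{probe} vector.
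\begin{itemize}
\item A \emph{line} in direction $\ell$ is a set of $s$ sites that agree outside their $\ell$th entry. Each line, sheet $k$ and character $\chi$ of $\mathbb G$ give a \emph{line probe} $\sum_{v\in\text{line}}\chi(v_\ell)e_{v,k}$.
\item Each site $v$ and character $\chi$ of $\mathbb G'$ give a \emph{site probe} $h_{v,\chi}=K^{-1/2}\sum_k\chi(k)e_{v,k}$.
\end{itemize}

Let $x^*$ be the sum of the vectors $b_0e_0$ over the blocks, and use the parameter $x=\sqrt{N/8}\,\theta-x^*$. An observation with \emph{row} $a$ has covariate $\xi=\sqrt{N/8}\,a$, so its linear predictor is $a\cdot(x+x^*)$. The data consist of the following observations.
\begin{enumerate}
\item[(i)] Let $q$ range over the normalised characters of the grid $\mathbb G^L\times\mathbb G'$ in each block, and over the coordinate vectors of the remainder. For each $q$, take $b^2$ observations with row $2q/b$, half of them labelled $1$.
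\item[(ii)] In each block, take $3\tau^4K$ observations with row $(\log2)e_0/b_0$, two thirds of them labelled $1$.
\item[(iii)] In each block, for each probe $w$ and each sign, take observations with label $0$ and row $B(\pm w/\tau-2e_0/b_0)$. Take $m$ of them for a line probe and $Lsm$ for a site probe.
\end{enumerate}
Observations with zero covariates bring the total to $N$. Types (i) and (ii) give a nearly Gaussian posterior. Type (iii) is negligible on the bulk of the posterior and becomes active when $|w\cdot x|$ exceeds about $2\tau$.

\section{Conclusion}\label{sec:conclusion}

For regular flat-prior logistic regression, the worst-case ability of the PSD to certify moments changes at $d=N^{1/2}$. Raising the order, even to a small power of $N$, does not move this exponent.

The negative result has clear limits. The design is adversarial, and a vanishing fraction of its observations have fitted probabilities very close to zero. The distribution $Q$ comes from a separation argument, and we do not claim that a standard sampler produces it. The exponent $c$ is small and $N_0$ is very large. We have not settled the window $d=N^{1/2+o(1)}$.

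Two questions seem especially natural. One is the critical dimension for independent Gaussian covariates, which may be larger. The other is whether a few non-polynomial test functions, built from the score or the fitted probabilities, restore moment control above the threshold.

\appendix

\section{Proof of Theorem \ref{thm:below}}\label{app:below}

In this appendix, constants depend only on $\delta,\kappa,k$, and $\|\cdot\|_p$ is the norm of $L^p(Q)$. Choose even integers $p\ge\max(2k,2/\delta)$ and $r\ge1+2p+p/\delta$.

Put $a_i=H^{-1/2}\xi_i$ and $\rho=\kappa d/N$. By \eqref{eq:regular}, $|a_i|^2\le\rho$ and $\sum_ia_ia_i^\top\preceq\kappa I$. In the whitened parameter, $\nabla V(0)=0$ and $\nabla^2V(0)=I$. The logistic loss $l$ satisfies $|l'''|\le l''\le1$, the self-concordance property used by \citet{Bach}. Thus $\nabla^2V(x)\succeq e^{-\sqrt\rho|x|}I$. Writing $R(x)=\nabla V(x)-x$, we obtain
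\begin{equation}\label{eq:basic}
x\cdot\nabla V(x)\ge\frac{|x|^2}{1+\sqrt\rho|x|},\qquad |u\cdot R(x)|\le\sum_i|u\cdot a_i|(a_i\cdot x)^2 .
\end{equation}

\paragraph{Radial moments.} Let $D=d+r$, so that $\rho D\to0$. We have
\[
\A|x|^r=r|x|^{r-2}(d+r-2-x\cdot\nabla V),
\]
and the coefficients of $|x|^r$ have norm at most $d^{r/2}$. For large $N$, \eqref{eq:basic} gives $x\cdot\nabla V-D\ge\sqrt D|x|$ when $|x|\ge2\sqrt D$. Since $\PSD_r\le1$,
\[
\sqrt D\,\E_Q\big[|x|^{r-1}\mathbf 1\{|x|\ge2\sqrt D\}\big]\le D(2\sqrt D)^{r-2}+d^{r/2}.
\]
Therefore $\E_Q|x|^{r-1}\le Cd^{(r-1)/2}$.

\paragraph{Directional moments.} Let $\mu=\sup_{|u|=1}\|u\cdot x\|_p$, which is finite. For a unit vector $u$, the coefficients of $(u\cdot x)^j$ have norm at most $\sqrt{j!}$. Hence
\[
\E_Q(u\cdot x)^p\le(p-1)\E_Q(u\cdot x)^{p-2}-\E_Q[(u\cdot x)^{p-1}\,u\cdot R]+C,
\]
and H\"older's inequality gives $\mu\le C+\sup_u\|u\cdot R\|_p$.

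By \eqref{eq:basic} and Cauchy--Schwarz,
\[
|u\cdot R|\le\kappa|x|\max_i|a_i\cdot x|\le\kappa\sqrt\rho\,|x|^2 .
\]
Use the first bound where $|x|\le N^{\delta/4}\sqrt d$, together with $\|\max_i|a_i\cdot x|\|_p\le N^{1/p}\sqrt\rho\,\mu$. Use the second bound and the radial moment elsewhere. This gives
\[
\|u\cdot R\|_p\le\kappa N^{\delta/4+1/p}\sqrt{\rho d}\,\mu+C\sqrt\rho\,d\,N^{-\delta(r-1-2p)/(4p)}\le CN^{-\delta/4}\mu+C,
\]
because $\sqrt{\rho d}\le CN^{-\delta}$ and $\sqrt d\le N^{1/4}$. So $\mu\le C$ for large $N$.

\paragraph{Comparison.} Minkowski's inequality in \eqref{eq:basic} now yields
\[
\|u\cdot R\|_2\le\rho\mu^2\sum_i|u\cdot a_i|\le\rho\mu^2\sqrt{\kappa N}\le Cd/\sqrt N .
\]
The Hermite polynomials satisfy
\[
\A\,\mathrm{He}_j(u\cdot x)=-j\,\mathrm{He}_j(u\cdot x)-\mathrm{He}_j'(u\cdot x)\,u\cdot R .
\]
Thus $|\E_Q\mathrm{He}_j(u\cdot x)|\le C(\PSD_r(Q)+d/\sqrt N)$ for $1\le j\le k$. The same argument applies to $P$, whose PSD is zero. Expanding powers in Hermite polynomials completes the proof.\qed

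\section{Proof of Theorem \ref{thm:above}}\label{app:above}

We use the notation of Section \ref{sec:construction}. Constants and $o(1)$ terms depend only on $\delta$, and $N$ is large. Up to a constant, $V=V_0+W$, where $V_0$ collects types (i) and (ii) and $W\ge0$ collects type (iii). Explicitly,
\[
V_0(x)=\sum_qb^2\log\cosh(q\cdot x/b)+\sum_{\text{blocks}}v_0(x_0),
\]
where $v_0(0)=v_0'(0)=0$, $v_0''(0)=1$, $v_0''\le9/8$ and $|v_0'''|\le v_0''/b_0$. The blocks and the remainder are independent under $P$.

\subsection{The Posterior}

\begin{lemma}\label{lem:posterior}
The data set is $16$-regular, and the posterior of $x$ is within total variation distance $Cd^{3/2}/N$ of $\mathcal N(0,I)$. If $u$ is a unit vector supported on grid coordinates, then $\E_P[u\cdot x]=0$ and $\operatorname{Var}_P(u\cdot x)\le C$.
\end{lemma}

\begin{proof}
There are at most $b^2d\le N/2+2d$ observations of type (i). Each block has at most $4Lsm\,s^LK\le\tau^2s^LK/B^2$ observations of type (iii). Types (ii) and (iii) therefore number at most $4J\tau^4K\le4ds^{L-2}=o(N)$. Every row has $|a|^2\le4/b^2$; for type (iii) this follows from $b^2<2^Ls^L$ and $2^LB^2\le s$. Thus $|\xi|^2\le d$.

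Types (i) and (ii) contribute at most $\frac92I$ to $\sum aa^\top$. In type (iii) the cross terms cancel between the two signs. What remains is $4L\varepsilon BI$ on the grid and $O(s^{-2})$ in each direction $e_0$, and both are $o(1)$. Hence $\sum\xi\xi^\top\preceq NI$.

The potential is unchanged when all non-special coordinates change sign. These coordinates therefore vanish at the mode and have posterior mean zero. At $x=0$, the derivative of $V$ in each direction $e_0$ is $O(Ne^{-2B})$. Since $v_0''\ge1/2$ on $[-1,1]$, the mode has $|x_0|\le1$ in every block. The Hessian there is at least $I/2$, so $H\succeq(N/16)I$.

The measure $P_0\propto e^{-V_0}$ is a product in an orthonormal basis. Each one-dimensional potential is at least a constant multiple of $\min(z^2,|z|)$, so each factor has second moment at most $C$. It follows that $w\cdot x$ and $x_0$ are log-concave with second moments at most $Cs$. By the exponential tail bound for log-concave variables, the inequalities $|w\cdot x|\le\tau/2$ and $|x_0|\le b_0/4$ all hold outside an event of probability $e^{-s}$. When they hold, every predictor of type (iii) is at most $-B$. Using Cauchy--Schwarz on the exceptional event gives $\E_{P_0}W\le N^Ce^{-B}$. Hence
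\[
dP/dP_0\le\exp(\E_{P_0}W)\le1+2N^Ce^{-B}.
\]
This proves the variance bound and shows that $P$ and $P_0$ are within $2N^Ce^{-B}$ in total variation.

Finally, write a one-dimensional potential as $z^2/2+\psi(z)$. Since $b_0\ge b^2$, we have $|\psi(z)|\le C(|z|^3+z^4)/b^2$. With expectations under $\mathcal N(0,1)$, the relative entropy of $\mathcal N(0,1)$ with respect to this factor is
\[
\E\psi+\log\E e^{-\psi}\le\E[e^{-\psi}-1+\psi]\le\E[\psi^2(1+e^{-\psi})]\le Cb^{-4}.
\]
Sum over the factors and apply Pinsker's inequality.
\end{proof}

The core of the proof is the following statement about one block.

\begin{proposition}\label{prop:block}
Let $\T$ be the Stein operator of one block, and let $e$ be a grid coordinate vector. There is a finitely supported distribution $Q_1$ on $\{|x|\le10\tau\sqrt K\}$ such that $\E_{Q_1}[e\cdot x]\ge t/2$ and $\E_{Q_1}\T g=0$ for every polynomial field $g$ of degree at most $r$.
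\end{proposition}

We work within one block until its proof is complete.

\subsection{The Score at a Spike}

Put $a_0=(2\tau\sqrt K/b_0)e_0$, so that $3\le\tau|a_0|\le4$. The \emph{atoms} are the elements of
\[
\D=\{\pm e_{v,k},\ \pm h_{v,\chi},\ \pm a_0\}.
\]
The atoms $\pm e_{v,k}$ and $\pm h_{v,\chi}$ have site $v$. Assign an arbitrary fixed site to $\pm a_0$. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}\D$. On the grid it is at most the $\ell^1$ norm, and $\|e_0\|\le\tau$.

For an integer $j$, let $S(j)=\operatorname{sign}(j)\mathbf 1\{|j|\ge3\}$. For a probe $w$, define
\[
F_w(j)=c_w\big(S(j)w-K^{-1/2}|S(j)|a_0\big),
\]
where $c_w=\varepsilon\tau/s$ for a line probe and $c_w=L\varepsilon\tau$ for a site probe. Then $\|F_w(j)\|\le\tau$.

The two predictors attached to $w$ are $B(\pm w\cdot x/\tau-2-2x_0/b_0)$. Suppose that
\begin{equation}\label{eq:gap}
|x_0|\le b_0/10\quad\text{and}\quad|w\cdot x/\tau-j|\le1/4\ \text{ for an integer }j\ne\pm2 .
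\end{equation}
Both predictors then have absolute value at least $B/2$. Consequently the observations attached to $w$ contribute $F_w(j)+O(N^Ce^{-B/2})$ to $\nabla W(x)$.

For the vectors $z$ used below, let $j_w(z)$ be the integer nearest to $w\cdot z/\tau$, and put
\[
F(z)=\sum_wF_w(j_w(z)).
\]
We use two kinds of random spike.

\paragraph{Clusters.} Fix a site $v$, a sheet $k$ and $\ell\in\{1,\dots,L\}$. Let $\mathcal C_\ell$ be the set of sites that agree with $v$ in their first $\ell$ entries, with $\mathcal C_0=\mathbb G^L$. Let $U_\ell$ be the average of $e_{u,k}e_{u,k}^\top$ over $u\in\mathcal C_\ell$.

Choose $u^0$ uniformly in $\mathcal C_\ell$. On the line through $u^0$ in direction $\ell$, choose uniformly a triple of distinct sites with $u^1+u^2+u^3=u^0$. Each of these three sites is uniform on $\mathcal C_{\ell-1}\setminus\mathcal C_\ell$. Take independent uniform signs $\omega_1,\omega_2,\omega_3$, and put $\omega_0=\omega_1\omega_2\omega_3$ and $\gamma=\varepsilon/4$. The \emph{cluster of level $\ell$} is
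\[
z=\tau\Big(\sum_{i=1}^3\omega_ie_{u^i,k}-\frac\gamma2\,\omega_0e_{u^0,k}\Big).
\]
Probes on its own line and sheet have $j_w(z)\in\{\pm1,\pm3\}$. All other probes have $|j_w(z)|\le1$. For signs $\eta_i$,
\[
S(\eta_1+\eta_2+\eta_3)=\tfrac14(\eta_1+\eta_2+\eta_3+\eta_1\eta_2\eta_3).
\]
Apply this with $\eta_i=\omega_i\chi(u^i_\ell)$. These three signs agree for exactly a quarter of the characters $\chi$. Orthogonality of characters gives
\[
F(z)=\gamma\tau\Big(\sum_{i=0}^3\omega_ie_{u^i,k}-K^{-1/2}a_0\Big).
\]
The four signs $\omega_i$ are pairwise independent, so
\begin{equation}\label{eq:cluster}
\E[(z+F(z))z^\top]=\tau^2\Big(3(1+\gamma)\frac{sU_{\ell-1}-U_\ell}{s-1}-\frac{\gamma^2}4U_\ell\Big)=\alpha\tau^2(U_{\ell-1}-\lambda U_\ell),
\end{equation}
where $\alpha=3(1+\gamma)s/(s-1)$ and $\lambda=1/s+\gamma^2/(4\alpha)$. For large $N$ we have $3\le\alpha\le4$, $\lambda\le1/2$ and
\begin{equation}\label{eq:efficiency}
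\lambda^L\ge(256B^4)^{-L}=256^{-L}s^{-4/5}\ge1/s .
\end{equation}

\paragraph{Single spikes.} These have the form $z=\tau\zeta q$, where $q$ is one of the vectors $e_{v,k}$ or $h_{v,\chi}$, and $\zeta\in\{0,\pm1,\pm3,\pm4\}$. A site lies on $L$ lines, so in both cases
\[
F(z)=L\varepsilon\tau\big(S(\zeta)q-K^{-1/2}|S(\zeta)|a_0\big).
\]
The odd functions $\zeta$, $S(\zeta)$, $\zeta|S(\zeta)|$ are linearly independent on $\{1,3,4\}$. The even functions $1$, $\zeta^2$, $\zeta S(\zeta)$, $|S(\zeta)|$ are linearly independent on $\{0,1,3,4\}$. We can therefore perturb the uniform law of $\zeta$ as follows. There is an absolute $p_*>0$ such that, for all $p,p'\in[-p_*,p_*]$, some law satisfies
\begin{gather*}
\E\zeta=\E[\zeta|S(\zeta)|]=0,\qquad \E\zeta^2=\tfrac{52}7,\qquad \E[\zeta S(\zeta)]=2,\\
\E S(\zeta)=p,\qquad \E|S(\zeta)|=\tfrac47+p'.
\end{gather*}
With $\alpha'=52/7+2L\varepsilon\le8$, every such law gives
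\begin{equation}\label{eq:single}
\E[(z+F(z))z^\top]=\alpha'\tau^2qq^\top .
\end{equation}

\subsection{Test Distributions}

Let $\nu$ be a probability distribution on the sites. Put $\pi=s^{-2}/\alpha$ and $\pi'=s^{-2}\lambda^L/(2\alpha')$. We define $2K+1$ independent random vectors $z_i$, called \emph{pieces}.
\begin{itemize}
\item For each sheet $k$, draw $v\sim\nu$. The piece is a cluster of level $\ell$ for $(v,k)$ with probability $\pi\lambda^{\ell-1}$, for $1\le\ell\le L$. It is a single spike along $e_{v,k}$ with probability $\pi'$, and is zero otherwise.
\item For each character $\chi$ of $\mathbb G'$, draw $v\sim\nu$. The piece is a single spike along $h_{v,\chi}$ with probability $\pi'$, and is zero otherwise.
\item The last piece is $\pm e_0$ with a uniform sign. It has $F(\pm e_0)=0$.
\end{itemize}
The parameters $(p,p')$ of a single spike may depend on its direction. Every piece is centred and satisfies $\|z_i\|\le4\tau$ and $\|F(z_i)\|\le\tau$. Every piece but the last is nonzero with probability at most $s^{-2}$, so
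\begin{equation}\label{eq:count}
\sum_i\Pr(z_i\ne0)\le3s^{22}.
\end{equation}

Call a vector $f$ \emph{admissible} for $\nu$ if $f=0$, or if $f=16ta$ for an atom $a$ whose site has $\nu$-probability at least $1/(8r^2)$.

\begin{lemma}\label{lem:pieces}
There is a fixed multiple $y^\circ$ of $e_0$, with $|y^\circ|\le C\sqrt K$, such that the following holds. For every $\nu$ and every admissible $f$, the parameters can be chosen so that
\[
\sum_i\E[(z_i+F(z_i))z_i^\top]=I,\qquad\sum_i\E F(z_i)=f-y^\circ .
\]
The covariance $\Sigma_\nu=\sum_i\E[z_iz_i^\top]$ is affine in $\nu$ and does not depend on $f$.
\end{lemma}

\begin{proof}
Let $\Pi_\nu=\sum_{v,k}\nu(v)e_{v,k}e_{v,k}^\top$, which also equals $\sum_{v,\chi}\nu(v)h_{v,\chi}h_{v,\chi}^\top$. The sum of \eqref{eq:cluster} over the levels telescopes. Since $\pi\alpha\tau^2=s^L$, the clusters contribute the identity on the grid minus $s^L\lambda^L\Pi_\nu$. By \eqref{eq:single}, the single spikes contribute $2\pi'\alpha'\tau^2\Pi_\nu=s^L\lambda^L\Pi_\nu$. The last piece contributes $e_0e_0^\top$. This proves the first identity. The claim about $\Sigma_\nu$ holds because $\E\zeta^2$ is fixed.

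When all the parameters vanish, $\sum_i\E F(z_i)$ is a multiple of $a_0$ that does not depend on $\nu$. Call it $-y^\circ$. Its length is at most $C\tau\sqrt K|a_0|\le C\sqrt K$.

Now let $a$ be an atom with site $v$, and let $0\le\beta\le p_*$. Change only the following parameters.
\begin{itemize}
\item If $a=\pm h_{v,\chi}$, set $p=\beta\sqrt K\,a\cdot q$ for the $K$ directions $q=e_{v,k}$.
\item If $a=\pm e_{v,k}$, use the same formula for the $K$ directions $q=h_{v,\chi}$.
\item If $a=\pm a_0$, set $p'=\mp\beta$ for the $K$ directions $e_{v,k}$.
\end{itemize}
In every case $\sum_i\E F(z_i)$ changes by $\beta\nu(v)\pi'L\varepsilon\tau\sqrt K\,a$. If $\nu(v)\ge1/(8r^2)$, then \eqref{eq:efficiency} gives
\[
\nu(v)\pi'L\varepsilon\tau\sqrt K\ge\frac{\tau s^9}{128B^3}=\frac{s}{128B^3}\,t .
\]
Since $s/B^3\to\infty$, we can choose $\beta$ to make the change equal to $16ta$.
\end{proof}

Let $\K=y^\circ+t\operatorname{conv}\D$. A \emph{sparse point} is a point $y=y^\circ+(t/s)(a_1+\dots+a_s)$ with all $a_i\in\D$. The \emph{test distribution} for a sparse point $y$, a distribution $\nu$ and an admissible $f$ is the law of
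\[
X=y+\sum_iz_i .
\]
The union $\Omega$ of their supports is finite. Pieces within each of the first two families are orthogonal, so every $x\in\Omega$ has $|x|\le10\tau\sqrt K$. It also has $|x_0|\le C\sqrt K\le b_0/10$.

\subsection{Averaging the Stein Operator}

Fix a polynomial field $g$ of degree at most $r$. For $Z\sim\mathcal N(0,\Sigma_\nu)$, define
\[
g_\nu(y)=\E g(y+Z),\qquad M=\max_{\nu}\ \max_{y\in\K}\ \max_{a\in\D}\ t\,a\cdot g_\nu(y).
\]

\begin{lemma}\label{lem:average}
Uniformly over $g$ and over the test distributions,
\[
\E\T g(X)=-(y-y^\circ+f)\cdot g_\nu(y)+o(1)M .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the pieces look Gaussian to polynomials.} Equip the polynomials of degree at most $r$ with the supremum norm on $\K$. Markov's inequality states that a polynomial $\phi$ of degree at most $r$ on $[0,1]$ satisfies $\sup|\phi'|\le2r^2\sup|\phi|$. Apply it on the segments from a point of $\K$ to $y^\circ\pm tz/\|z\|$, and subtract. This gives the operator bound
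\begin{equation}\label{eq:markov}
\|z\cdot\nabla\|_{\rm op}\le2r^2\|z\|/t .
\end{equation}
Translation by $z$ is the operator $e^{z\cdot\nabla}$. All the operators below have constant coefficients and commute.

Put $\vartheta=r^2\tau/t=r^2s^{-8}$ and $T_i=\E e^{z_i\cdot\nabla}$. Since $z_i$ is centred,
\[
T_i=I+O(\vartheta^2),\qquad T_i\exp\big(-\tfrac12\E(z_i\cdot\nabla)^2\big)=I+O\big(\vartheta^3\Pr(z_i\ne0)\big).
\]
By \eqref{eq:count}, the errors in the second formula sum to $O(r^6s^{-2})=o(1)$. Also $g_\nu=\exp(\frac12\sum_i\E(z_i\cdot\nabla)^2)g$. Hence $\tilde g=(\prod_iT_i)g$ satisfies, for every vector $z$,
\begin{equation}\label{eq:tilde}
\sup_\K|z\cdot(\tilde g-g_\nu)|\le o(1)M\|z\|/t,\qquad\sup_\K|z\cdot\tilde g|\le2M\|z\|/t .
\end{equation}

For any set $A$ of indices,
\begin{equation}\label{eq:cond}
\E[g(X)\mid z_i,\ i\in A]=\Big(\prod_{i\in A}e^{z_i\cdot\nabla}T_i^{-1}\Big)\tilde g(y).
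\end{equation}
Each factor has norm at most $2$. So a random vector $\Phi$ that depends on at most $j$ specified pieces satisfies
\begin{equation}\label{eq:few}
|\E[\Phi\cdot g(X)]|\le2^{j+1}\,\E\|\Phi\|\,M/t .
\end{equation}

We also need the crude bound
\begin{equation}\label{eq:crude}
\max_\Omega|g|\le N^{Cr}M .
\end{equation}
To see it, recover $g$ from $g_\nu$ by inverting the Gaussian average and translating. Both operators are exponential series that terminate by order $r$, and their exponents have norm at most $N^C$ by \eqref{eq:markov}.

\smallskip
\emph{Step 2: $\nabla V_0(X)$ can be replaced by $X$.} In the special coordinate, the difference is at most $CX_0^2/b_0\le C\sqrt K/\tau^2$. It depends only on the last piece, so it contributes $o(1)M$ by \eqref{eq:few}.

On the grid, write $\tanh z=z+\sum_{j\ge1}d_jz^{2j+1}$, where $|d_j|\le1$. Put $\varrho=b\sqrt{s^LK}\ge s^{L+12}$. By Fourier inversion, the difference on the grid is
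\[
\sum_{j\ge1}d_j\,\varrho^{-2j}X^{*(2j+1)},
\]
where $*$ is convolution of the grid coordinates on $\mathbb G^L\times\mathbb G'$. The grid parts of $y$ and of all the pieces have $\ell^1$ norms summing to at most $\Gamma=5\tau K^{3/2}=5s^{L/2+37}$. In particular the series converges. Expand each convolution power multilinearly. Each term depends on at most $2j+1$ pieces, and the $\ell^1$ norm is submultiplicative under convolution. By \eqref{eq:few}, the total contribution is at most
\[
\frac{2M}t\sum_{j\ge1}\varrho^{-2j}(2\Gamma)^{2j+1}\le Cs^{87-L/2}\,\frac Mt=o(1)M .
\]

\emph{Step 3: $\nabla W(X)$ can be replaced by $\sum_iF(z_i)$.} Associate one piece $z_{i(w)}$ with each probe $w$. For a line probe it is the piece of its sheet, and for $h_{v,\chi}$ it is the piece indexed by $\chi$. Then $j_w(z_{i(w)})\in\{0,\pm1,\pm3,\pm4\}$, with rounding error at most $\gamma/2$.

At most $K$ other pieces can have a nonzero inner product with $w$. For those, the variables $w\cdot z_i/\tau$ are independent, centred and bounded by $4/\sqrt K$, and each is nonzero with probability at most $s^{-2}$. In particular $j_w(z_i)=0$. By Bernstein's inequality and a union bound, their sum is at most $1/8$ in absolute value for every $w$, outside an event of probability $e^{-s}$.

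Next consider the sparse point. An inner product between a probe and an atom is $0$, $\pm1$ or $\pm K^{-1/2}$. Thus $j_w(y)\in s^7\mathbb Z$, with rounding error at most $t/(\tau\sqrt K)=s^{-4}$. At most $Ls^2$ probes have $j_w(y)\ne0$.

It follows that $j_w=j_w(y)+j_w(z_{i(w)})$ is never $\pm2$, and that \eqref{eq:gap} holds at $X$ for all $w$ outside the exceptional event. Both $\nabla W$ and $\sum_wF_w(j_w)$ are bounded by $N^C$, so
\[
\E\Big|\nabla W(X)-\sum_wF_w(j_w)\Big|\le N^Ce^{-B/2}.
\]
By \eqref{eq:crude} this error contributes $o(1)M$, since $r\log N=o(B)$.

The difference between $\sum_wF_w(j_w)$ and $\sum_iF(z_i)$ is a sum over the probes with $j_w(y)\ne0$. Each term depends on one piece and has norm at most $2\tau$. By \eqref{eq:few}, these terms contribute $O(s^2\tau/t)M=o(1)M$.

\smallskip
\emph{Step 4: cancellation.} Put $D_i=z_i+F(z_i)$. Steps 2 and 3 give
\[
\E\T g(X)=\nabla\cdot\tilde g(y)-y\cdot\tilde g(y)-\sum_i\E[D_i\cdot g(X)]+o(1)M .
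\]
We have $e^{z_i\cdot\nabla}T_i^{-1}=I+z_i\cdot\nabla+O(\vartheta^2)$, and $D_i=0$ whenever $z_i=0$. By \eqref{eq:tilde} and \eqref{eq:cond},
\[
\E[D_i\cdot g(X)]=\E F(z_i)\cdot\tilde g(y)+\E\big[D_i\cdot(z_i\cdot\nabla)\tilde g(y)\big]+O\big(\Pr(z_i\ne0)\,\vartheta^2\tau M/t\big).
\]
The errors sum to $O(r^4s^{-2})M$. By Lemma \ref{lem:pieces}, the first terms sum to $(f-y^\circ)\cdot\tilde g(y)$ and the second terms sum to $\nabla\cdot\tilde g(y)$. The two divergences cancel. Finally, $\|y-y^\circ+f\|\le17t$, so \eqref{eq:tilde} lets us replace $\tilde g$ by $g_\nu$.
\end{proof}

\subsection{Duality}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Suppose that no distribution on $\Omega$ has the required properties. Let $g^{(1)},g^{(2)},\dots$ be a basis of the polynomial fields of degree at most $r$. The convex hull of the finitely many vectors $((\T g^{(j)}(x))_j,\ e\cdot x)$, $x\in\Omega$, is then disjoint from the closed ray $\{0\}\times[t/2,\infty)$. Strict separation gives a field $g$ and a number $\mu\ge0$ with $\T g>\mu(e\cdot x-t/2)$ on $\Omega$. Divide by $\mu$ if it is positive, and multiply $g$ by a large constant otherwise. In both cases we obtain $\T g\ge e\cdot x-t/2$ on $\Omega$. Hence every test distribution satisfies
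\begin{equation}\label{eq:dual}
\E\T g(X)\ge e\cdot y-t/2\ge-3t/2 .
\end{equation}

Let $(\bar\nu,\bar y,a)$ attain the maximum defining $M$, and let $v$ be the site of $a$. Write $\nu_\eta=(1-\eta)\bar\nu+\eta\,\mathbf 1_v$, where $\mathbf 1_v$ is the point mass at $v$. Since $\Sigma_\nu$ is affine in $\nu$, the function $\eta\mapsto ta\cdot g_{\nu_\eta}(\bar y)$ is a polynomial of degree at most $r$. It is bounded by $M$ on $[0,1]$. Take $\nu=\nu_\eta$ with $\eta=1/(8r^2)$. By Markov's inequality, $ta\cdot g_\nu(\bar y)\ge3M/4$.

Write $\bar y=y^\circ+t\,\E a_1$ for a random atom $a_1$. With independent copies $a_1,\dots,a_s$, put $Y=y^\circ+(t/s)\sum_ia_i$. By \eqref{eq:markov},
\[
\E e^{(Y-\bar y)\cdot\nabla}=\big(I+O(r^4/s^2)\big)^s=I+o(1).
\]
Therefore some sparse point $y$ has $ta\cdot g_\nu(y)\ge M/2$.

The vector $f=16ta$ is admissible for $\nu$. For the test distribution given by $(y,\nu,f)$, Lemma \ref{lem:average} yields
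\[
\E\T g(X)\le M-8M+o(1)M\le-6M .
\]
Together with \eqref{eq:dual}, this shows that $M\le t/4$.

Now take the sparse point $y=y^\circ+te$ and $f=0$. Lemma \ref{lem:average} and \eqref{eq:dual} give $t/2\le(1+o(1))M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Let $Q$ be the product of a copy of $Q_1$ on each block and the true posterior marginal on the remainder. The operator $\T$ is the sum of the operators of these factors. Conditioning on the other factors proves part 1, since $r\ge N^c$.

Let $u$ be the normalised sum of the vectors $e$ over the $J$ blocks. Then
\[
\E_Q[u\cdot x]\ge\sqrt J\,t/2\ge\sqrt d\,s^{-6}/3\ge d^{1/2-6/L}/3 .
\]
Since $6/L<\delta/2$ and $\theta$ is a rescaled translate of $x$, Lemma \ref{lem:posterior} gives parts 2 and 3.
\end{proof}

\section{Proof of Corollary \ref{cor:ksd}}\label{app:ksd}

Under $Q$, the blocks contribute at most $100J\tau^2K\le d$ to $|x|^2$. The remaining coordinates are independent and log-concave, with $\|x_i^2\|_{L^p}\le Cp^2$. By the Marcinkiewicz--Zygmund inequality,
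\[
\big\||x|^2\big\|_{L^p(Q)}\le Cd+Cp^{5/2}\sqrt d\le Cd\qquad(2\le p\le r).
\]

Write the kernel as $\varphi(\rho)$ with $\rho=|\theta-\theta'|^2/h^2$. Here either $\varphi(\rho)=(1+\rho)^{-1/2}$ and $h=1$, or $\varphi(\rho)=e^{-\rho/2}$. The bound above gives $\|\rho\|_{L^p(Q\otimes Q)}\le Cd/(Nh^2)$.

Let $\varphi_j$ be the Taylor polynomial of $\varphi$ at zero of degree $j=\lfloor r/2\rfloor$. For the kernel $\varphi_j(\rho)$ and fixed $\theta'$, the field in brackets in \eqref{eq:k0} is a polynomial of degree at most $r$. The construction gives the Stein identities up to this degree, so $\varphi_j$ contributes zero to $\KSD^2$.

By Taylor's theorem, $\varphi-\varphi_j$ and its first two derivatives are bounded on $[0,\infty)$ by $A_j\rho^{j-1}(1+\rho)^2$. We can take $A_j=(j+1)^2$ for the inverse multiquadric kernel and $A_j=1/(j-1)!$ for the Gaussian kernel. The score in $\theta$ is bounded by $N\sqrt d$, and $1/h\le\sqrt N$. Hence
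\[
\KSD(Q)^2\le N^CA_j\,\E_{Q\otimes Q}\big[\rho^{j-1}(1+\rho)^3\big].
\]
This is at most $N^C(CN^{-\delta})^{j-1}$ in the first case and $N^CC^j/(j-1)!$ in the second. Both are at most $e^{-r}$ for large $N$, and $r\ge2N^c$.\qed

\end{document}
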